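\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fmu}{\mathcal{F}_{\mu,\infty}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}
\newcommand{\nsq}[1]{\lVert #1\rVert^2}
\newcommand{\hl}{\underline{h}}
\newcommand{\prox}{\mathrm{prox}}
\allowdisplaybreaks

\title{Exact worst-case complexity of relatively inexact proximal methods\\ for strongly convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal steps are often computed only up to a relative error. For this setting, Barr\'e, Taylor and Bach designed the method ORI-PPA and found its worst case on convex functions. We extend the method to $\mu$-strongly convex functions, with arbitrary step sizes $\lambda_k$ and tolerances $\sigma_k$. The guarantee is theirs when $\mu=0$, and is strictly better after two steps when $\mu>0$. When each step comes with a quadratic lower model and $\sigma_k\le 1/(1+\sqrt{\lambda_k\mu})$, we prove that the method is exactly minimax optimal among deterministic methods, for every number of iterations.

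For a constant step size, we also determine the optimal linear rate for all tolerances in $[0,1]$. For fixed $\sigma<1$ and small $\lambda\mu$, its exponent is $\sqrt2$ times that of the accelerated hybrid proximal extragradient method. No method retains this gain when $1-\sigma\ll\sqrt{\lambda\mu}$.
\end{abstract}

\section{Introduction}
Many optimization methods access a closed, proper and convex function $h$ through its proximal map
\[\prox_{\lambda h}(y)=\operatorname*{argmin}_{x\in\R^d}\left\{\lambda h(x)+\tfrac12\nsq{x-y}\right\}.\]
When this problem is solved iteratively, a convenient rule is to stop at a point $x$ whose primal-dual gap is at most $\frac{\sigma^2}{2}\nsq{x-y}$, for some $\sigma\in[0,1]$. Under this rule, Barr\'e, Taylor and Bach \cite[Theorem 4.1]{BTB} showed that their optimized relatively inexact proximal point algorithm (ORI-PPA) satisfies
\begin{equation}\label{eq:ori}
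h(x_N)-h_\star\le\frac{(1+\sigma)\nsq{x_0-x_\star}}{4\bar A_N},
\end{equation}
where $\{\bar A_k\}_k$ is the increasing sequence with $\bar A_0=0$ and $(\bar A_k-\bar A_{k-1})^2=\lambda_k\bar A_k$. They also showed that ORI-PPA attains this bound.

In this work, we ask what replaces \eqref{eq:ori} when $h$ is $\mu$-strongly convex, and we look for a bound that no method can improve.

\subsection{Motivations, contributions and organization}
When $\mu=0$, relative errors have the same worst-case effect as dividing the step sizes by $1+\sigma$. Under strong convexity, the fastest methods also exploit the position of the previous iterate, which the errors can move along directions that were already explored. Both the method and the lower bound must account for this effect. Our results are the following.
\begin{itemize}
\item[(i)] We give a constant-memory method for all $\mu\ge0$, $\lambda_k>0$ and $\sigma_k\in[0,1]$ (Theorem~\ref{thm:upper}). It applies under the criterion of \cite{BTB}, and strictly improves \eqref{eq:ori} when $\mu>0$ and $N\ge2$.
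\item[(ii)] Our main result (Theorem~\ref{thm:main}) is that this method is exactly minimax optimal, for every $N$ and all step sizes, when the accuracy is certified by quadratic lower models and $\sigma_k\le1/(1+\sqrt{\lambda_k\mu})$. This range tends to the whole interval $[0,1)$ as $\mu\to0$. The lower bound also holds for the criterion of \cite{BTB}, and Corollary~\ref{cor:affine} bounds the remaining gap.
\item[(iii)] For a constant step size and the remaining tolerances, we determine the optimal linear rate. It changes regime when $1-\sigma$ is of order $\sqrt{\lambda\mu}$ (Theorem~\ref{thm:rate}).
\end{itemize}
Section~\ref{sec:oracle} describes the oracle. Section~\ref{sec:method} presents the method and the main result, whose lower bound is proved in Section~\ref{sec:lower}. Larger tolerances are treated in Section~\ref{sec:rate}, and Section~\ref{sec:ccl} concludes.

\subsection{Relationships with previous works}
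\paragraph{Proximal operations and inexactness} Relative error criteria go back to \cite{Rock,SS}, and accelerated proximal methods to \cite{Guler,MS}. Strongly convex versions of the accelerated hybrid proximal extragradient method appear in \cite{Note,Alves,AM}. The closest one is \cite[Algorithm 5.1]{Note}, which also reduces to ORI-PPA when $\mu=0$. For fixed $\sigma<1$ and small $\lambda\mu$, its guarantee contracts by about $1-\sqrt{2\lambda\mu/(1+\sigma)}$ per iteration, while we obtain $1-2\sqrt{\lambda\mu/(1+\sigma)}$.

\paragraph{Exactly optimal methods} For $\mu=\sigma=0$, Jang, Das Gupta and Ryu \cite{JDR} proved that \eqref{eq:ori} is optimal; see also \cite{GW}. An exact step of size $\lambda/(1+\sigma)$ meets the relative criterion, so their lower bound settles the case $\mu=0$ for every $\sigma$. For smooth strongly convex functions and exact gradients, the optimal rate is that of the triple momentum method \cite{TMM}. The exact complexity is known for distances \cite{ITEM,DT} and, more recently, for function values \cite{KRD,Drori}. Composite problems with exact steps are studied in \cite{ProxITEM}. Exact proximal steps of constant size are gradient steps on the Moreau envelope, so this special case of our results is a close relative of \cite{DT,Drori}. None of these works on strongly convex functions allows errors.

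\paragraph{Proof techniques} Our upper bound is a weighted sum of inequalities, as in performance estimation \cite{DTeb,BTB}. Potentials that subtract a multiple of $\nsq{x_k-x_\star}$ are used in \cite{Cyrus,ITEM}, and horizon-dependent recursions in \cite{KRD,Drori}. Our lower bound uses resisting oracles and zero-chains \cite{NY,CDHS}. From \cite{DT,Drori} we take the idea of building the function from quadratic pieces and moving weight from unrevealed pieces to revealed ones. Here the exact proximal point may leave the revealed subspace, and the new step is to show that the tolerance suffices to hide it.

\subsection{Preliminary material}
We write $\Fmu$ for the class of closed, proper and $\mu$-strongly convex functions on $\R^d$, with $\mu\ge0$. We assume that $h\in\Fmu$ has a minimizer $x_\star$, and set $h_\star=h(x_\star)$. For $t\in[0,1]$ we have
\begin{equation}\label{eq:sc}
h(tx+(1-t)x')\le th(x)+(1-t)h(x')-\tfrac\mu2t(1-t)\nsq{x-x'},
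\end{equation}
with the convention $0\cdot\infty=0$. When $\mu>0$, replacing $h$ by $h/\mu$ and $\lambda_k$ by $\mu\lambda_k$ reduces all statements to $\mu=1$.

\section{Notions of inexactness and minimax risk}\label{sec:oracle}
A dual point of the proximal subproblem is a lower model of $h$. We allow this model to be affine or quadratic.

\begin{definition}
Let $h\in\Fmu$, $\lambda>0$, $\sigma\in[0,1]$ and $\nu\in\{0,\mu\}$. An \emph{answer} to the query $y$ consists of a point $x$, the value $h(x)$, and a function $\hl\le h$ with $\hl-\frac\nu2\nsq{\cdot}$ affine, such that
\begin{equation}\label{eq:crit}
\lambda h(x)+\tfrac12\nsq{x-y}-\min_w\left\{\lambda\hl(w)+\tfrac12\nsq{w-y}\right\}\le\tfrac{\sigma^2}2\nsq{x-y}.
\end{equation}
\end{definition}
With $g=\nabla\hl(x)$, computing the minimum turns \eqref{eq:crit} into
\begin{equation}\label{eq:crit2}
2\lambda\big(h(x)-\hl(x)\big)+\frac{\nsq{x-y+\lambda g}}{1+\lambda\nu}\le\sigma^2\nsq{x-y}.
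\end{equation}
\begin{itemize}
\item (Affine models, $\nu=0$) With $\hl=\ip g\cdot-h^*(g)$, this is the primal-dual criterion of ORI-PPA.
\item (Quadratic models, $\nu=\mu$) This is the relative criterion of \cite{Note}, whose tolerance is our $\sigma\sqrt{1+\lambda\mu}$. It is implied by the criterion of \cite[Section 5]{BTB}, in which $g\in\partial h(x)$. More generally, a pair $(x,g)$ meeting the criterion of ORI-PPA gives such an answer once a point $u$ with $g\in\partial h(u)$ is known, by taking $\hl=h(u)+\ip g{\cdot-u}+\frac\mu2\nsq{\cdot-u}$.
\end{itemize}

Fix $\mu$ and $\{(\lambda_k,\sigma_k)\}_{k=1}^N$. A \emph{method} receives $x_0$, makes $N$ queries with these parameters, and outputs a point $\hat x$. Its queries and its output are arbitrary deterministic functions of the earlier answers. The \emph{minimax risk} $\risk_N^\nu$ is the infimum of the constants $C$ for which some method guarantees
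\[h(\hat x)-h_\star\le C\nsq{x_0-x_\star}\]
in every dimension, for all $h\in\Fmu$ and all valid answers. Replacing a quadratic model by its tangent at $\prox_{\lambda\hl}(y)$ does not change the minimum in \eqref{eq:crit}. Hence $\risk_N^\mu\le\risk_N^0$.

\section{An optimal relatively inexact proximal point algorithm}\label{sec:method}
\subsection{Algorithm and convergence guarantees}
The method has parameters $0=A_0<A_1<\dots<A_N$ and $\theta_1,\dots,\theta_N$. If $\sigma_k>0$, we take $\theta_k\in(0,1]$ and set $\epsilon_k=\sigma_k^2/\theta_k$. If $\sigma_k=0$, we set $\theta_k=\epsilon_k=0$. Going forward from $M_0=1$, let
\begin{gather*}
r_k=\frac{A_{k-1}}{A_k},\qquad \delta_k=1-r_k,\qquad \mu_k=(1-\theta_k)\mu+\theta_k\nu,\\
m_k=\frac{M_{k-1}}{A_k},\qquad M_k=M_{k-1}+A_k\delta_k(\mu r_k+\mu_k\delta_k).
\end{gather*}
Going backward from $D_N=0$, let
\begin{equation}\label{eq:back}
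b_k=\mu(1-\theta_k)\epsilon_k+\frac{1-\sigma_k^2}{\lambda_k},\quad
\omega_k=\frac{r_kD_k}{b_k+\epsilon_kD_k},\quad
\pi_k=r_k-\epsilon_k\omega_k,\quad
D_{k-1}=\mu\delta_k+\pi_kD_k,
\end{equation}
with $\omega_k=0$ if $D_k=0$. Then $b_k\omega_k=\pi_kD_k$, $0\le\pi_k\le r_k$ and $0\le D_k\le\mu$. When a single iteration is discussed, we drop the index $k$ from scalars. The parameters are \emph{admissible} if, for every $k$, the quadratic
\begin{equation}\label{eq:q}
q_k(t)=m+\mu r\delta+D(1-t)^2+\mu(1-\theta)(\delta-t)^2-\tfrac1\lambda\left[2t(\delta-t)+\theta(\delta-t)^2+\epsilon t^2\right]
\end{equation}
is nonnegative on $\R$.

\begin{framed}
\noindent\textbf{Strongly convex ORI-PPA (SC-ORI-PPA)}

\noindent Input: $h\in\Fmu$, $x_0\in\R^d$, admissible parameters. Initialization: $z_0=x_0$.

\noindent For $k=1,\dots,N$:
\begin{align*}
y_{k-1}&=z_{k-1}+(\pi_k+\omega_k)(x_{k-1}-z_{k-1})\\
&\big[\text{Obtain an answer }(x_k,\hl_k)\text{ to the query }y_{k-1},\text{ and set }g_k=\nabla\hl_k(x_k)\big]\\
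z_k&=z_{k-1}-\tfrac{A_k}{M_k+A_kD_k}\Big[\delta_kg_k+\mu_k\delta_k(r_kx_{k-1}+\delta_kz_{k-1}-x_k)\\
&\hspace{4.2cm}+D_k\big(z_{k-1}-x_k-r_k\pi_k(z_{k-1}-x_{k-1})\big)\Big]
\end{align*}
Output: $x_N$.
\end{framed}

\begin{theorem}\label{thm:upper}
Let $\mu\ge0$, $\nu\in\{0,\mu\}$, $h\in\Fmu$, $\lambda_k>0$ and $\sigma_k\in[0,1]$. For any admissible parameters, SC-ORI-PPA satisfies
\[h(x_N)-h_\star\le\frac{\nsq{x_0-x_\star}}{2A_N}.\]
\end{theorem}
\begin{proof}
Define
\[\Phi_k=2A_k(h(x_k)-h_\star)-A_kD_k\nsq{x_k-x_\star}+(M_k+A_kD_k)\nsq{z_k-x_\star}.\]
Since $\Phi_0=\nsq{x_0-x_\star}$ and $D_N=0$, it suffices to show $\Phi_k\le\Phi_{k-1}$. This step will not use the boundary values $A_0$, $M_0$ and $D_N$.

Let $\hat w=rx_{k-1}+\delta x_\star$, $v=\hat w-x_k$ and $\rho=y_{k-1}-x_k$. If $\sigma>0$, define $e$ by $\lambda g_k-\rho=\theta(1+\lambda\nu)e$, and add the following inequalities:
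\begin{itemize}
\item inequality \eqref{eq:sc} between $x_{k-1}$ and $x_\star$, with weight $2$,
\[rh(x_{k-1})+\delta h_\star\ge h(\hat w)+\tfrac\mu2r\delta\nsq{x_{k-1}-x_\star};\]
\item inequality \eqref{eq:sc} between $\hat w$ and $x_k$, followed by $h\ge\hl_k$ at $x_k+\theta v$, with weight $2/\theta$,
\[\theta h(\hat w)+(1-\theta)h(x_k)-\tfrac\mu2\theta(1-\theta)\nsq v\ge\hl_k(x_k)+\theta\ip{g_k}v+\tfrac\nu2\theta^2\nsq v;\]
\item the accuracy requirement \eqref{eq:crit2}, with weight $1/(\theta\lambda)$.
\end{itemize}
We get $2[rh(x_{k-1})+\delta h_\star-h(x_k)]\ge\mu r\delta\nsq{x_{k-1}-x_\star}+T$, where
\begin{align*}
T&=2\ip{g_k}v+\mu_k\nsq v+\tfrac1\lambda\left[\theta(1+\lambda\nu)\nsq e-\epsilon\nsq\rho\right]\\
&=\mu(1-\theta)\nsq v+\tfrac1\lambda\left[2\ip\rho v-\theta\nsq v-\epsilon\nsq\rho\right]+\tfrac{\theta(1+\lambda\nu)}\lambda\nsq{e+v}.
\end{align*}
If $\sigma=0$, then \eqref{eq:crit2} forces $\lambda g_k=\rho$ and $g_k\in\partial h(x_k)$, and the same inequality holds with $e=0$. With $C=M_k/A_k+D$, we deduce
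\begin{gather*}
\frac{\Phi_{k-1}-\Phi_k}{A_k}+C\nsq{z_k-x_\star}\ge\mathcal Q,\\
\mathcal Q:=T+D\nsq{x_k-x_\star}-r\pi D\nsq{x_{k-1}-x_\star}+(m+\mu r\delta+r\pi D)\nsq{z_{k-1}-x_\star}.
\end{gather*}
View $\mathcal Q$ as a function of $x_\star\in\R^d$, which enters $T$ only through $v$. It is a quadratic with Hessian $2CI$, and half of its gradient at $z_{k-1}$ is the bracket in the update of $z_k$. So $z_k$ is its minimizer, and $\mathcal Q=C\nsq{z_k-x_\star}+\min\mathcal Q$. It remains to show that $\mathcal Q\ge0$ for every value of $x_\star$.

Put $u=z_{k-1}-x_{k-1}$, $p=x_\star-z_{k-1}$ and $X=x_k-z_{k-1}+\pi u$. Then
\[\rho=-\omega u-X,\quad v=-\epsilon\omega u+\delta p-X,\quad x_\star-x_k=\pi u+p-X,\quad x_\star-x_{k-1}=u+p.\]
Drop the square $\nsq{e+v}$ from $T$. The terms of $\mathcal Q$ containing $u$ are then
\[(\epsilon b\omega^2+D\pi^2-r\pi D)\nsq u+2\ip u{-b\omega(\delta p-X)+\pi D(p-X)-r\pi Dp}.\]
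They vanish because $b\omega=\pi D$ and $\pi+\epsilon\omega=r$. What remains is
\begin{multline*}
(m+\mu r\delta)\nsq p+D\nsq{p-X}+\mu(1-\theta)\nsq{\delta p-X}\\
-\tfrac1\lambda\left[2\ip X{\delta p-X}+\theta\nsq{\delta p-X}+\epsilon\nsq X\right].
\end{multline*}
In each coordinate this is the homogenization of $q_k$, so it is nonnegative.
\end{proof}

\begin{remark}\label{rem:ori}
Let $\sigma_k=\theta_k=\sigma$ and $A_k=2\bar A_k/(1+\sigma)$. The bracket in \eqref{eq:q} equals
\begin{equation}\label{eq:bracket}
\tfrac{1+\sigma}2\delta^2-2(1-\sigma)(t-\delta/2)^2,
\end{equation}
and $\frac{1+\sigma}{2\lambda}\delta^2=1/A_k\le m$. Thus $q_k\ge\mu r_k\delta_k$, and these parameters are admissible. They give \eqref{eq:ori}, and for $\mu=0$ the method is ORI-PPA. If $\mu>0$ and $N\ge2$, then $\mu r_N\delta_N>0$. The same estimate then allows increasing $A_N$, so \eqref{eq:ori} is strictly improved.
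\end{remark}

We record three properties of \eqref{eq:q} for $\theta,\epsilon\le1$:
\begin{equation}\label{eq:qfacts}
\min q\ge m-\frac{\delta^2}\lambda;\qquad
\min q<0\ \text{ if }\delta=1,\ m=0;\qquad
\frac{(1+\sigma)\delta^2}{2\lambda}\le m+\mu\delta+D\ \text{ if }q\ge0.
\end{equation}
The first holds because the bracket is at most $\delta^2$. For the second, take $t$ slightly below $1$. For the third, take $t=\delta/2$ and use $\theta+\epsilon\ge2\sigma$.

\subsection{Obtaining optimal parameters}
Let $\nu=\mu>0$. We normalize $\mu=1$, which replaces $A_k$ by $\mu A_k$. Then $M_k=1+A_k$ and $m_k=r_k+1/A_k$. Let $\chi_k$ be the minimizer of $q_k$, and put
\[\psi_k=\delta_k-\chi_k,\qquad s_k=\frac{m_k+\delta_k+D_k(1-\chi_k)}{\delta_k}.\]
Starting from $W_0=1$ and $G_0=0$, define $\xi_k\ge0$, $W_k$ and $G_k$ by
\begin{equation}\label{eq:forward}
\begin{gathered}
2s_k\xi_k^2=W_{k-1}+(1-D_{k-1})G_{k-1},\\
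W_k=r_kW_{k-1}+(m_k-r_k)\xi_k^2,\qquad G_k=\pi_k^2G_{k-1}+(1-\chi_k)^2\xi_k^2.
\end{gathered}
\end{equation}
The numbers $\xi_k$ will be the coordinates of the minimizer of a worst-case function. Let
\[\Xi_k=\left(\epsilon\chi^2-(1+\lambda)\theta\psi^2\right)\xi_k^2+\epsilon\left(1-(1+\lambda)\sigma^2\right)\omega^2G_{k-1}.\]
We call the parameters \emph{balanced} if
\begin{equation}\label{eq:bal}
\min q_k=0,\qquad \Xi_k\ge0,\qquad(1-\theta_k)\Xi_k=0\qquad(k=1,\dots,N).
\end{equation}
These are $2N$ scalar equations, with sign constraints, in the $2N$ parameters. Balanced parameters are admissible.

\begin{theorem}\label{thm:main}
Let $\nu=\mu>0$ and $N\ge1$. Let $\lambda_k>0$ be arbitrary, and assume that
\begin{equation}\label{eq:H}
0\le\sigma_k\le\frac1{1+\sqrt{\lambda_k\mu}}\qquad(k=1,\dots,N).
\end{equation}
Then balanced parameters with $\theta_k\ge\sigma_k$ exist, and any such parameters satisfy
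\[\risk_N^\mu=\frac1{2A_N}.\]
In particular, they maximize $A_N$ among admissible parameters, and SC-ORI-PPA is then exactly minimax optimal. The lower bound holds in every dimension $d\ge2N+3$.
\end{theorem}
The proof is given in Section~\ref{sec:lower}. For affine models, the theorem has the following consequence.

\begin{corollary}\label{cor:affine}
Let $\mu>0$, assume \eqref{eq:H}, and put $\Lambda=\mu\sum_k\lambda_k$. Then
\[\risk_N^\mu\le\risk_N^0\le(1+2\Lambda)\risk_N^\mu+2\mu\Lambda.\]
\end{corollary}
\begin{proof}
Take the parameters of Theorem~\ref{thm:main}, and divide every $A_k$ by $c=1+\mu\sum_jA_j\delta_j^2$. This leaves $\delta_k$ and $D_k$ unchanged. For $\nu=0$, the new value of $m_k$ is $(c+\mu A_{k-1}-\mu\sum_{j<k}\theta_jA_j\delta_j^2)/A_k$, which is at least the old one. So the new parameters are admissible for $\nu=0$, and $\risk_N^0\le c/(2A_N)$. By \eqref{eq:qfacts}, $\delta_j^2\le2\lambda_j(1/A_j+2\mu)$. Hence $c\le1+2\Lambda+4\mu\Lambda A_N$.
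\end{proof}

\section{Worst-case functions}\label{sec:lower}
In this section $\mu=\nu=1$. We build a function on which each answer reveals only one new direction.

\subsection{A family of functions}
We allow general boundary values, for use in Section~\ref{sec:rate}. A \emph{chain} consists of numbers $\theta_k$, $\delta_k=1-r_k\in(0,1]$, $m_k\ge r_k$, $D_k\in[0,1]$, $\xi_k>0$, $G_k\ge0$ and $W_k$ that satisfy \eqref{eq:back}, \eqref{eq:forward} and \eqref{eq:bal} for $k=1,\dots,N$, and for which $\chi_k\in[0,1]$.

Choose $\xi_{N+1}>0$, and define $s_{N+1}$ by the first relation of \eqref{eq:forward}. Let $e_0,\dots,e_{N+1}$ be the canonical basis of $\R^{N+2}$, and let $E_k=\operatorname{span}(e_0,\dots,e_k)$. Put
\begin{gather*}
\tau_k=\sum_{i>k}\xi_ie_i,\qquad\xi=\tau_0,\qquad u_0=\sqrt{G_0}\,e_0,\qquad u_k=\pi_ku_{k-1}+(1-\chi_k)\xi_ke_k,\\
a_k=(1-D_{k-1})u_{k-1}-s_k\xi_ke_k+\tau_{k-1}\qquad(k=1,\dots,N+1).
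\end{gather*}
Thus $u_k\in E_k$ and $\nsq{u_k}=G_k$. Suppose that $c_0,\dots,c_N\ge1$ satisfy
\begin{equation}\label{eq:c}
(c_k-1)\big(c_{k-1}(1-\chi)+\pi s\big)=(c_{k-1}-1)\big(s-1-D(1-\chi)\big)+m-r\qquad(k=1,\dots,N).
\end{equation}
Set $\beta_k=c_k-1+D_k$, $\zeta_k=\tau_k-\beta_ku_k$ and $a_0=\zeta_0$. Finally, define
\[Q_a(x)=\nsq{x-\xi}+2\ip a{x-\xi}=\nsq{x-\xi+a}-\nsq a,\qquad F=\max\{Q_0,Q_{a_0},\dots,Q_{a_{N+1}}\}.\]
The function $F/2$ is $1$-strongly convex, with minimum $0$ at $\xi$. We write $\K_k=\operatorname{conv}(a_0,\dots,a_k)$. For $k\le N$, this set lies in $\tau_k+E_k$.

We need a few identities for a fixed $k\in\{1,\dots,N\}$. Let $P$ be the orthogonal projection on $E_{k-1}$, and set
\[\Delta=a_{k+1}-a_k,\quad S_k=\frac{\ip\Delta{\tau_{k-1}}}{\xi_k^2},\quad U=\frac{G_{k-1}}{\xi_k^2},\quad\kappa=\frac\lambda{1+\lambda},\quad\kappa'=\frac\lambda{1+\lambda-\sigma^2},\quad K=\frac{1-\sigma^2}{\lambda\sigma^2},\]
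with the convention $K=0$ if $\sigma=0$. Define
\begin{multline*}
\varphi(a,a')=\nsq{Pa}-\nsq{Pa'}-K\nsq{P(a-a')}+2\ip{a-a'}{\tau_{k-1}}\\
+\kappa'\ip{\xi-a}{e_k}^2-\kappa\ip{\xi-a'}{e_k}^2.
\end{multline*}

\begin{lemma}\label{lem:id}
Every chain satisfies $P\Delta=-(r-\pi)u_{k-1}$ and
\begin{align}
(1-\epsilon)\chi&=(1-\theta)(1+\lambda)\psi+\lambda D(1-\chi),\label{eq:I}\\
\kappa s&=\chi+\theta\psi,\label{eq:II}\\
2S_k&=m+\delta-\chi^2+D(1-\chi)^2+(r-\pi)(r+\pi-\pi D)U.\label{eq:S}
\end{align}
Moreover, $\varphi(a_k+t\Delta,a_k)\ge0$ for all $t\in[0,1]$.
\end{lemma}
The proof is a computation, given in Appendix~\ref{app:id}. Identity \eqref{eq:I} is the equation $q_k'(\chi)=0$. If $\theta,\epsilon\le1$, and $\epsilon<1$ or $D>0$, then $q_k$ is strictly convex. In that case \eqref{eq:I} shows that $\chi$ is the average of $0$, $\delta$ and $1$ with weights $1-\epsilon$, $(1-\theta)(1+\lambda)$ and $\lambda D$, so $\chi\in[0,1]$ holds automatically.

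\subsection{A resisting oracle}
\begin{proposition}\label{prop:lower}
Consider a chain and numbers $c_k$ as above, and assume that
\begin{equation}\label{eq:dom}
c_{k-1}S_k\ge(r_k-\pi_k)s_k\quad(k=1,\dots,N),\qquad\beta_Ns_{N+1}\ge c_N.
\end{equation}
For every method and every $d\ge2N+3$, there are $h\in\mathcal F_{1,\infty}$ and valid answers such that $\|x_0-x_\star\|=\|\xi\|$ and $h(\hat x)-h_\star\ge\frac12\min_{E_N}F$.
\end{proposition}
\begin{proof}
\emph{Step 1: $\zeta_k\in\K_k$.} This holds for $k=0$. For $k\ge1$, let $p=(1+\beta_k(1-\chi))/s>0$. Since $D_{k-1}=\delta+\pi D$ and $\delta s=m+\delta+D(1-\chi)$, relation \eqref{eq:c} is equivalent to $pc_{k-1}=\beta_{k-1}-\pi\beta_k$. Hence $p\le1$, and
\[(1-p)\zeta_{k-1}+pa_k=\tau_{k-1}-(\beta_{k-1}-pc_{k-1})u_{k-1}-ps\xi_ke_k=\zeta_k.\]

\emph{Step 2: $F=\max_{a\in\K_{k+1}}Q_a$ on $E_k$, for $k\le N$.} For $1\le j\le N$, let $p=(r_j-\pi_j)/c_{j-1}\in[0,1]$ and $\tilde a=(1-p)a_j+p\zeta_{j-1}\in\K_j$. The vectors $\tilde a$ and $a_{j+1}$ have the same projection on $E_{j-1}$. On this subspace,
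\[Q_{\tilde a}-Q_{a_{j+1}}=2\ip{a_{j+1}-\tilde a}{\tau_{j-1}}=2(S_j-ps_j)\xi_j^2\ge0.\]
Likewise, $\tilde a=(\beta_Na_{N+1}+(1-D_N)\zeta_N)/c_N\in\K_{N+1}$ is orthogonal to $E_N$, and on $E_N$ we have $Q_{\tilde a}-Q_0=2(\beta_Ns_{N+1}/c_N-1)\xi_{N+1}^2\ge0$. As $Q_a$ is affine in $a$, we can remove $Q_0,Q_{a_{N+1}},\dots,Q_{a_{k+2}}$ in this order without changing $F$ on $E_k$.

\emph{Step 3: at call $k$, every query $y\in E_{k-1}$ has an answer for $F/2$ with $x\in E_k$ and $\hl=Q_{a'}/2$, $a'\in\K_k$.} Let $x$ minimize $F+\frac{1-\sigma^2}\lambda\nsq{\cdot-y}$ over $E_k$. By Step 2 and the minimax theorem, there is $a\in\K_{k+1}$ such that the minimum equals
\begin{align*}
L(a)&=\min_{E_k}\left\{Q_a+\tfrac{1-\sigma^2}\lambda\nsq{\cdot-y}\right\}\\
&=(1-\kappa')\nsq{P(\xi-a-y)}-\nsq{Pa}-\kappa'\ip{\xi-a}{e_k}^2-2\ip a{\tau_{k-1}}+\nsq{\tau_{k-1}}.
\end{align*}
For $a'\in\K_k$ we have $\xi-a'\in E_k$. So $R(a')=\min\{Q_{a'}+\frac1\lambda\nsq{\cdot-y}\}$, taken over the whole space, is given by the same formula with $(a',\kappa)$ in place of $(a,\kappa')$. Requirement \eqref{eq:crit} reads $L(a)\le R(a')$.

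For $0<\sigma<1$ we have $\frac1{1-\kappa'}=\frac1{1-\kappa}+\frac1K$, and the Cauchy--Schwarz inequality gives
\[(1-\kappa')\nsq{P(\xi-a-y)}\le(1-\kappa)\nsq{P(\xi-a'-y)}+K\nsq{P(a-a')}.\]
This also holds for $\sigma=1$, and it holds for $\sigma=0$ provided that $Pa=Pa'$. Therefore $R(a')-L(a)\ge\varphi(a,a')$, and we look for $a'$ with $\varphi(a,a')\ge0$.

Write $a=\alpha o+(1-\alpha)(a_k+t\Delta)$ with $o\in\K_{k-1}$ and $\alpha,t\in[0,1]$. We take
\[a'=\alpha(o-w)+(1-\alpha)a_k,\]
where $w\in E_{k-1}$ will satisfy $o-w\in\K_{k-1}$. With $u=u_{k-1}$, expanding gives
\begin{align*}
\varphi(a,a')={}&(1-\alpha)^2\varphi(a_k+t\Delta,a_k)+\alpha^2\left[2\ip{Po}w-(K+1)\nsq w\right]\\
&+2\alpha(1-\alpha)\left[tS_k\xi_k^2-t(r-\pi)\ip{o-(K+1)w}u+\ip w{a_k+t\Delta}\right].
\end{align*}
The first term is nonnegative by Lemma~\ref{lem:id}, and $S_k\ge0$ by \eqref{eq:dom}. There are two cases.
\begin{itemize}
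\item If $\ip ou\le0$ or $\sigma=0$, take $w=0$. When $\sigma=0$ we have $r=\pi$, so $Pa=Pa'$. All terms are nonnegative.
\item Otherwise, since $\ip{\zeta_{k-1}}u\le0$, the segment $[o,\zeta_{k-1}]$ contains a point $\bar o$ orthogonal to $u$. Take $w=(o-\bar o)/(K+1)$, so that $o-w\in[o,\bar o]\subset\K_{k-1}$. As $P\zeta_{k-1}$ is parallel to $u$, the vector $P\bar o$ is the component of $Po$ orthogonal to $u$, scaled by a factor in $[0,1]$. The first bracket equals $(\nsq{Po}-\nsq{P\bar o})/(K+1)$, so it is nonnegative. In the second bracket the middle term vanishes. The last term is nonnegative, because $\ip wu>0$ and $P(a_k+t\Delta)$ is a nonnegative multiple of $u$.
\end{itemize}

\emph{Step 4: arbitrary methods.} Translate so that $x_0=0$. Denote the queries by $y_0,\dots,y_{N-1}$ and the output by $y_N$. We build a matrix $V$ with orthonormal columns $V_0,\dots,V_{N+1}\in\R^d$. The column $V_0$ is arbitrary. Once $y_{k-1}$ is known, we choose $V_k$ orthogonal to $V_0,\dots,V_{k-1}$ and $y_0,\dots,y_{k-1}$, which is possible since $d\ge2N+3$. Let
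\[h(x)=\tfrac12F(V^\top x)+\tfrac12\nsq{(I-VV^\top)x}.\]
Its minimizer is $V\xi$. We have $V^\top y_{k-1}\in E_{k-1}$, and Step 3 provides a pair $(x,a')$ for this query. We answer with
\[x_k=Vx+\frac{(I-VV^\top)y_{k-1}}{1+\lambda_k},\qquad\hl_k=\tfrac12\nsq{\cdot-V(\xi-a')}-\tfrac12\nsq{a'}.\]
The step is exact on the orthogonal complement of the range of $V$, so \eqref{eq:crit} holds. The answer, including $h(x_k)$, depends only on $y_{k-1}$ and $V_0,\dots,V_k$. The construction is therefore consistent. Finally $V^\top y_N\in E_N$, which gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Assumption \eqref{eq:H} enters through the following lemma.

\begin{lemma}\label{lem:H}
Assume \eqref{eq:H}, $\theta_k\ge\sigma_k$ and $\min q_k=0$ for all $k$. Then $\psi_k\ge0$ and $S_k\ge(r_k-\pi_k)s_k$.
\end{lemma}
\begin{proof}
Identities \eqref{eq:I}--\eqref{eq:S} apply, since their proof does not use the conditions on $\Xi_k$. We have $\epsilon\le\sigma\le1/(1+\sqrt\lambda)$, so $\chi\in[0,1)$. Define $\bar\delta$ by $\bar\delta/(1-\bar\delta)=\lambda+\sqrt\lambda$. Since $\sqrt\kappa/(1-\sqrt\kappa)=\lambda+\sqrt{\lambda(1+\lambda)}$, we have $\bar\delta<\sqrt\kappa$.

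By \eqref{eq:II} and $\delta s\ge1$, we have $\delta(\chi+\theta\psi)\ge\kappa$. As $\chi+\theta\psi$ lies between $\chi$ and $\delta$, it follows that $\max\{\chi,\delta\}>\bar\delta$. If $\psi<0$, then \eqref{eq:I} gives $\chi/(1-\chi)\le\lambda/(1-\epsilon)\le\lambda+\sqrt\lambda$. Then $\delta<\chi\le\bar\delta$, a contradiction. Hence $\psi\ge0$ and $\delta>\bar\delta$.

Next, $1-(1+\lambda)\sigma^2\ge2\sqrt\lambda/(1+\sqrt\lambda)^2\ge2\epsilon\sqrt\lambda/(1+\sqrt\lambda)$, so
\[b+\epsilon=2\epsilon+\frac{1-(1+\lambda)\sigma^2}\lambda\ge\frac{2\epsilon}{\bar\delta},\qquad r-\pi=\frac{r\epsilon D}{b+\epsilon D}\le\frac{r\epsilon}{b+\epsilon}\le\frac{r\delta}2.\]
Finally, \eqref{eq:S} together with $m+\delta\ge1\ge\chi$ gives $2S_k\ge(1-\chi)\delta s$. Since $1-\chi\ge r$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is proved in Appendix~\ref{app:exist}, and Theorem~\ref{thm:upper} gives $\risk_N^\mu\le1/(2A_N)$.

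Balanced parameters with $\theta_k\ge\sigma_k$ form a chain with $\chi_k<1$. Take $c_0=1$ and define $c_k$ by \eqref{eq:c}. Since $s\ge\delta s\ge1+D(1-\chi)$ and $m-r=1/A_k>0$, we get $c_k>1$ for $k\ge1$. The first part of \eqref{eq:dom} now follows from Lemma~\ref{lem:H}. The second part holds for small $\xi_{N+1}$, because $\beta_N>0$ and $s_{N+1}\to\infty$ as $\xi_{N+1}\to0$. Since $D_N=0$,
\[\min_{E_N}F\ge\min_{E_N}Q_{a_{N+1}}=(2s_{N+1}-1)\xi_{N+1}^2-G_N=W_N-\xi_{N+1}^2.\]
By \eqref{eq:forward}, $A_kW_k=A_{k-1}W_{k-1}+\xi_k^2$, so $\nsq\xi=A_NW_N+\xi_{N+1}^2$. Proposition~\ref{prop:lower} yields
\[\risk_N^\mu\ge\frac{W_N-\xi_{N+1}^2}{2(A_NW_N+\xi_{N+1}^2)},\]
and we let $\xi_{N+1}\to0$.
\end{proof}

\section{Dealing with larger tolerances}\label{sec:rate}
We now drop \eqref{eq:H}, and take $\mu>0$, $\lambda_k=\lambda$ and $\sigma_k=\sigma\in[0,1]$. Normalize $\mu=1$. Let $\delta\in(0,1]$ and $\theta\in[\sigma^2,1]$, with $\theta=0$ if $\sigma=0$. The recursion \eqref{eq:back} has a unique positive fixed point $D$. It is the positive root of $\epsilon D^2+\delta(b-\epsilon)D-\delta b$, it lies in $[\delta,1]$, and it is continuous in $(\delta,\theta)$. Use this value in \eqref{eq:q}, together with $m=r\gamma$, where $\gamma=1-(1-\nu)\theta\delta$. Set
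\[\Psi^\nu(\delta)=\max_\theta\min_tq(t).\]
This function is continuous. By \eqref{eq:qfacts}, it is positive near $0$ and negative at $1$. Let $\delta^\nu\in(0,1)$ be its largest zero. In the original units, $\delta^0$ and $\delta^\mu$ depend only on $\lambda\mu$ and $\sigma$.

\begin{theorem}\label{thm:rate}
Let $\mu,\lambda>0$, $\sigma\in[0,1]$, $\nu\in\{0,\mu\}$ and $n=\lceil3/\sqrt{\lambda\mu}\rceil$. Then
\[\risk_N^\mu\ge\tfrac\mu2(1-\delta^\mu)^N\quad(N\ge1),\qquad\risk_N^\nu\le\tfrac\mu2(1-\delta^\nu)^{N-2n}\quad(N\ge2n).\]
Moreover, if $\lambda\mu\to0$ and $(1-\sigma)/\sqrt{\lambda\mu}\to\alpha\in[0,\infty]$, then for both values of $\nu$
\begin{equation}\label{eq:asym}
\delta^\nu\sim\sqrt{\frac{2(1+D_\alpha)\lambda\mu}{1+\sigma}}.
\end{equation}
Here $D_\infty=1$, and for finite $\alpha$ the number $D_\alpha\in[0,1)$ solves $D^2=2\alpha(1-D)\sqrt{1+D}$.
\end{theorem}
\begin{proof}
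Let $\mu=1$ and $\delta=\delta^\nu$, and let $\theta$ attain the maximum in $\Psi^\nu(\delta)$.

\emph{Upper bound.} We have $\bar A_n\ge\lambda n^2/4$ \cite[Lemma 3.7]{MS}. So $n$ steps with the parameters of Remark~\ref{rem:ori} lead from any point $x$ to a point whose optimality gap is at most $\frac29\nsq{x-x_\star}$. Do this from $x_0$, and call the result $x'$.

From $x'$, run $j=N-2n$ steps of SC-ORI-PPA with $A_k=r^{-k}$, $M_k=\gamma A_k$, $\theta_k=\theta$ and $D_k=D$. These values satisfy the recursions and $q_k\ge0$, so $\Phi_j\le\Phi_0$. Strong convexity, $D\le1$, $\gamma\le1$ and $\gamma+D\ge1$ give
\[r^{-j}\nsq{z_j-x_\star}\le\Phi_j\le\Phi_0\le4(h(x')-h_\star)\le\nsq{x_0-x_\star}.\]
Another $n$ steps as in Remark~\ref{rem:ori}, started from $z_j$, give the bound.

\emph{Lower bound.} Let $\nu=1$, so that $m=r$ and $\delta s=1+D(1-\chi)$. With $U=(1-\chi)^2/(r-\pi^2)$, the values
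\[\xi_k^2=\delta r^{k-1},\qquad G_k=U\delta r^k,\qquad W_k=\big(2s-(1-D)U\big)\delta r^k\]
satisfy \eqref{eq:forward}. Appendix~\ref{app:rate} shows that \eqref{eq:bal} holds, so they form a chain. Take $\xi_{N+1}^2=r^N$. Then $\|\xi\|=1$ and $s_{N+1}=\delta s$.

From $D(1-\pi)=\delta$ we get $(r-\pi)(r+\pi-\pi D)=(1-D)(r-\pi^2)$ and $(1-D)\delta=D(r-\pi)$. So \eqref{eq:S} gives $S_k=1-\chi$. If $\sigma<1$, then $\chi<1$, and we set $c=\max\{1,(r-\pi)s/(1-\chi)\}$. The constant sequence $c_k=c$ satisfies \eqref{eq:c}, which here reads $(c-1)[c(1-\chi)-(r-\pi)s]=0$. It satisfies \eqref{eq:dom} as well, since
\[\beta_Ns_{N+1}-c=D\big[c(1-\chi)-(r-\pi)s\big]\ge0.\]
On $E_N$ we have $F\ge Q_0\ge r^N$, and Proposition~\ref{prop:lower} gives the bound for $\sigma<1$.

For $\sigma=1$ we pass to the limit, using that the risk is nondecreasing in $\sigma$. The minimum of $q$ is attained in $[0,1]$, so $\Psi^\mu$ is jointly continuous in $(\delta,\sigma)\in(0,1]^2$. By \eqref{eq:qfacts}, its zeros stay away from $0$. Hence every limit point of $\delta^\mu$ as $\sigma\to1$ is a zero for $\sigma=1$, and is at most the largest one.

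Formula \eqref{eq:asym} is proved in Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
By \eqref{eq:qfacts}, $\delta^\mu\le2\sqrt{\lambda\mu}$. Fix $\sigma<1$, and let $N\to\infty$ with $N\sqrt{\lambda\mu}$ bounded. Then $\risk_N^\mu/\mu$ stays away from zero, \eqref{eq:H} eventually holds, and $\Lambda=O(1/N)$. Corollary~\ref{cor:affine} gives $\risk_N^0=(1+O(1/N))\,\risk_N^\mu$. In this regime, SC-ORI-PPA is thus asymptotically exactly optimal under the original criterion of \cite{BTB} as well.
\end{remark}

\section{Conclusion}\label{sec:ccl}
We extended ORI-PPA to strongly convex functions. For quadratic lower models, arbitrary step sizes and tolerances satisfying \eqref{eq:H}, we proved that the extension is exactly optimal. For a constant step size, we found the optimal linear rate at every tolerance.

Some questions remain open. We do not know the exact finite-horizon risk outside \eqref{eq:H}. For affine models and $\mu>0$, our upper and lower bounds are only shown to match asymptotically. Finally, our lower bounds do not cover randomized methods.

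\begin{thebibliography}{99}\small
\bibitem{Alves} M.~Marques Alves. Variants of the A-HPE and large-step A-HPE algorithms for strongly convex problems with applications to accelerated high-order tensor methods. arXiv:2102.02045.
\bibitem{BTB} M.~Barr\'e, A.~Taylor, F.~Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041.
\bibitem{Note} M.~Barr\'e, A.~Taylor, F.~Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. arXiv:2106.15536.
\bibitem{CDHS} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{Cyrus} S.~Cyrus, B.~Hu, B.~Van Scoy, L.~Lessard. A robust accelerated optimization algorithm for strongly convex functions. American Control Conference, 2018.
\bibitem{AM} A.~d'Aspremont, D.~Scieur, A.~Taylor. Acceleration methods. arXiv:2101.09545.
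\bibitem{Drori} Y.~Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360.
\bibitem{DT} Y.~Drori, A.~Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.
\bibitem{DTeb} Y.~Drori, M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.
\bibitem{GW} B.~Grimmer, A.~L.~Wang. Subgame perfect methods in nonsmooth convex optimization. arXiv:2511.13639.
\bibitem{Guler} O.~G\"uler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.
\bibitem{JDR} U.~Jang, S.~Das Gupta, E.~K.~Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
\bibitem{KRD} H.~Kim, E.~K.~Ryu, S.~Das Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407.
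\bibitem{MS} R.~D.~C.~Monteiro, B.~F.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
\bibitem{NY} A.~Nemirovski, D.~Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{Rock} R.~T.~Rockafellar. Monotone operators and the proximal point algorithm. SIAM J. Control Optim., 1976.
\bibitem{SS} M.~V.~Solodov, B.~F.~Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.
\bibitem{ITEM} A.~Taylor, Y.~Drori. An optimal gradient method for smooth strongly convex minimization. arXiv:2101.09741.
\bibitem{ProxITEM} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut, A.~Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
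\bibitem{TMM} B.~Van Scoy, R.~Freeman, K.~Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett., 2018.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:id}}\label{app:id}
Identity \eqref{eq:I} is $q_k'(\chi)=0$. Identity \eqref{eq:II} follows from
\[0=q_k(\chi)-\tfrac\chi2q_k'(\chi)=m+r\delta+D(1-\chi)+(1-\theta)\delta\psi-\tfrac\delta\lambda(\chi+\theta\psi)=\delta\left(s-\frac{\chi+\theta\psi}\kappa\right).\]
Let $\Gamma=s-\chi-D(1-\chi)$. By \eqref{eq:I} and \eqref{eq:II}, $\lambda\Gamma=(1+\lambda)\psi+\epsilon\chi$. Consequently
\begin{equation}\label{eq:Gamma}
\kappa'(s-\theta\Gamma)=\chi,\qquad\lambda(\chi\Gamma-\psi s)=\epsilon\chi^2-(1+\lambda)\theta\psi^2.
\end{equation}
The definition of $s$ also gives $\psi s+\chi\Gamma=m+\delta-\chi^2+D(1-\chi)^2$.

Since $1-D_{k-1}=r-\pi D$, we have
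\[\Delta=-(r-\pi)u_{k-1}+\Gamma\xi_ke_k-s_{k+1}\xi_{k+1}e_{k+1}.\]
Hence $S_k=\Gamma-s_{k+1}\xi_{k+1}^2/\xi_k^2$. By \eqref{eq:forward},
\[2s_{k+1}\xi_{k+1}^2/\xi_k^2=2rs-r(r-\pi D)U+m-r+(1-D)\big(\pi^2U+(1-\chi)^2\big).\]
Substituting $\Gamma-rs=m+\delta-\chi$ gives \eqref{eq:S}.

Let $\phi(t)=\varphi(a_k+t\Delta,a_k)/\xi_k^2$ and $H=(K-1)(r-\pi)^2U$. Then
\begin{align*}
\phi(t)&=-2t(r-\pi)(r-\pi D)U-t^2H+2tS_k+\kappa'(s-t\Gamma)^2-\kappa s^2\\
&=t(r-\pi)(\pi D-r+\pi)U-t^2H+t(\psi s+\chi\Gamma)+\kappa'(s-t\Gamma)^2-\kappa s^2.
\end{align*}
If $\sigma>0$, then $\pi D-r+\pi=(b-\epsilon)\omega=\theta(K-1)(r-\pi)$. If $\sigma=0$, then $r=\pi$. In both cases the first term equals $t\theta H$. Using \eqref{eq:II} and \eqref{eq:Gamma}, we obtain
\[\phi(t)=(\theta-t)\,\ell(t),\qquad\ell(t)=\chi\Gamma-\psi s+tH+\kappa'(\theta-t)\Gamma^2,\qquad\ell(\theta)=\frac{\Xi_k}{\lambda\xi_k^2}.\]
If $\sigma=0$, this gives $\phi(t)=\kappa t^2\Gamma^2\ge0$. If $\sigma>0$, then $\theta\ell(0)=\phi(0)=(\kappa'-\kappa)s^2\ge0$, and we use \eqref{eq:bal}. For $\theta<1$, the affine function $\ell$ vanishes at $\theta$, so $\phi(t)=(\theta-t)^2\ell(0)/\theta\ge0$. For $\theta=1$, it is nonnegative at both ends of $[0,1]$, so again $\phi\ge0$ on $[0,1]$. \qed

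\section{Existence of balanced parameters}\label{app:exist}
Let $\mu=\nu=1$ and assume \eqref{eq:H}. We use the variables
\[\eta=1/A_1\in[0,2/\lambda_1],\qquad\delta_2,\dots,\delta_N\in[0,1],\qquad\theta_k\in[\sigma_k,1],\]
with $\theta_k=0$ if $\sigma_k=0$. Then $\delta_1=1$, $m_1=\eta$ and $m_k=r_k+\eta r_2\cdots r_k$.

On this compact box, $b_k>0$ and $\epsilon_k\le\sigma_k<1$. So $D_k$, $\chi_k$ and $\min q_k$ are continuous. So is $1/s_k$, since $m_k+\delta_k\ge1$. By \eqref{eq:forward}, $\Xi_k$ is continuous too. By Brouwer's theorem, the map
\[(\eta,\delta_k,\theta_k)\mapsto\big(\eta-\min q_1,\ \delta_k+\min q_k,\ \theta_k+\Xi_k\big),\]
followed by the projection on the box, has a fixed point.

By \eqref{eq:qfacts}, $\min q_1$ is negative if $\eta=0$ and positive if $\eta=2/\lambda_1$. For $k\ge2$, $\min q_k$ is positive if $\delta_k=0$ and negative if $\delta_k=1$. At the fixed point, these variables are therefore interior. Thus $0<A_1<\dots<A_N<\infty$, and $\min q_k=0$ for all $k$.

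If $\sigma_k=0$, then $\Xi_k=0$. Otherwise, the fixed point has $\Xi_k=0$ if $\sigma_k<\theta_k<1$, $\Xi_k\ge0$ if $\theta_k=1$, and $\Xi_k\le0$ if $\theta_k=\sigma_k$. In the last case $\epsilon=\theta$, so \eqref{eq:I} and Lemma~\ref{lem:H} give $\chi\ge(1+\lambda)\psi\ge0$. Since $(1+\lambda)\sigma^2\le1$, we get $\Xi_k\ge0$, and hence $\Xi_k=0$. This proves \eqref{eq:bal}. \qed

\section{Missing details in Theorem~\ref{thm:rate}}\label{app:rate}
Let $\mu=1$. For $\sigma>0$, put $B=b/\epsilon=1+\theta(K-1)$. Then $\pi=rB/(B+D)$, and the fixed point $D$ satisfies
\begin{equation}\label{eq:ric}
D=\delta+\frac{rBD}{B+D},\qquad\text{that is,}\qquad rD^2=\delta(1-D)(B+D).
\end{equation}

\paragraph{The chain is balanced} We have $\min q=0$ by the choice of $\delta$ and $\theta$, and $\Xi_k=0$ if $\sigma=0$. Let $0<\sigma<1$. Differentiating \eqref{eq:ric} gives $\partial_\theta D=(K-1)(r-\pi)^2/(r-\pi^2)$. Therefore
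\[\partial_\theta\min_tq=\frac{\epsilon\chi^2}{\lambda\theta}-\frac{1+\lambda}\lambda\psi^2+(K-1)(r-\pi)^2U=\frac{\Xi_k}{\lambda\theta\xi_k^2}.\]
Since $\theta$ is a maximizer on $[\sigma^2,1]$, conditions \eqref{eq:bal} follow once we exclude $\theta=\sigma^2$.

Suppose that $\theta=\sigma^2$, so $\epsilon=1$. Then \eqref{eq:I} gives $\psi\le0$, and the derivative equals
\[\frac{\chi^2-\psi^2}{\lambda\theta}+(K-1)\big(\psi^2+(r-\pi)^2U\big).\]
By \eqref{eq:II}, $\chi^2-\psi^2=\delta(\chi-\psi)\ge\delta(\chi+\theta\psi)\ge\kappa$. The last inequality also gives $\delta\ge\kappa$, that is, $r\le1/(1+\lambda)$. Moreover, $(r-\pi)^2\le r-\pi^2$ and $|\psi|+1-\chi=r$, so $\psi^2+(r-\pi)^2U\le r^2$. The derivative is thus at least $1/(1+\lambda)-r^2>0$, which contradicts maximality. For $\sigma=1$ we have $\theta=\epsilon=\chi=1$, and the same estimate gives $\Xi_k>0$.

\paragraph{Proof of \eqref{eq:asym}} Let $\delta=\delta^\nu$ and $L=2(1-\sigma)/\lambda$, and write $D(\theta)$ for the fixed point. At the maximizing $\theta$ we have $q\ge0$, and we apply \eqref{eq:qfacts}. At $\theta=\sigma$ we have $\min q\le0$, and we apply \eqref{eq:bracket} with $m\ge r^2$. This gives
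\begin{equation}\label{eq:sand}
r^2+\frac{D(\sigma)L}{D(\sigma)+L}\left(1-\frac\delta2\right)^2\le\frac{(1+\sigma)\delta^2}{2\lambda}\le1+D(\theta)\le2.
\end{equation}
In particular, $\delta$ is of order $\sqrt\lambda$ as $\lambda\to0$.

Let $\alpha=\infty$, so that $\delta L\to\infty$. At $\theta=\sigma>0$ we have $B\ge L$, so \eqref{eq:ric} gives $D(\sigma)\to1$. When $\sigma=0$ we have $D=1$ directly. The middle term of \eqref{eq:sand} therefore tends to $2$.

Let $\alpha<\infty$. Then $\sigma\to1$, and $\sqrt\lambda B\to2\alpha$ uniformly in $\theta\in[\sigma^2,1]$. Take a subsequence along which $\delta/\sqrt\lambda\to a$. By \eqref{eq:ric}, $D(\theta)$ converges uniformly to the root $\bar D\in[0,1)$ of $\bar D^2=2a\alpha(1-\bar D)$. Either $\alpha=0$ and $\bar D=0$, or $L\to\infty$. In both cases \eqref{eq:sand} gives $a^2=1+\bar D$, so $\bar D$ solves the equation defining $D_\alpha$. This solution is unique, because $D^2/((1-D)\sqrt{1+D})$ is increasing on $[0,1)$. Hence $\delta^2/\lambda\to1+D_\alpha$. \qed

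\end{document}
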